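# A Conservation Law for Temporally Extended Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The temporally extended (TE) metric of a Markov decision process is the smallest tolerance within which two states can be coupled, step by step, to remain forever. We ask when this metric allows any two states of a continuous, noisy environment to be merged. Consider a controlled elliptic diffusion on a closed manifold, with no two states bisimilar. We show that distinct states come arbitrarily close in the TE metric exactly when some field of seminorms satisfies a gradient estimate. We also show that every such field is a conserved quantity of the geodesic flow defined by the noise. On a torus, finite abstractions exist at every tolerance if and only if one change of coordinates turns every action into a Brownian motion with constant drift. For additive noise in $\mathbb R^n$, we compute the small-scale TE metric exactly: it is the worst-case amplification of a linear system that switches freely among the Jacobians of the drift. In particular, arbitrarily weak noise can turn a Lipschitz TE metric into a uniformly discrete one.

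## 1 Introduction

An agent in a continuous environment has to treat some distinct states as interchangeable. If a single bad moment can cause a failure, it is not enough that the merged states behave alike on average. One would like them to remain alike along every trajectory. Amortila et al. (2019) introduced temporally extended metrics to measure this property. In contrast with bisimulation metrics (Ferns, Panangaden, and Precup 2004), their construction neither averages nor discounts, and it accepts any base metric.

We ask whether it leaves anything to merge. In which diffusive environments are there distinct states at small TE distance? Without noise, it suffices that the dynamics be nonexpansive in some state-dependent metric (Lohmiller and Slotine 1998). With noise, one can also choose the coupling, and one might hope to use that freedom to steer two trajectories together.

The closest earlier results fix the metric in advance. Heat flow is nonexpansive for the $\infty$-Wasserstein distance of its own Riemannian metric exactly when the Ricci curvature is nonnegative (von Renesse and Sturm 2005). For a given length metric, such Wasserstein bounds are dual to gradient estimates (Kuwada 2010). For additive noise and a given Euclidean norm, they are equivalent to contraction of the drift in that norm (Monmarché 2023). The TE metric optimizes over all metrics, including singular ones, and changing the metric is known to help greatly for contraction in expectation (Eberle 2016). An obstruction covering all co-adapted couplings is known for Brownian motion on the Heisenberg group (Bonnefont and Juillet 2020). We know of no earlier general characterization in which both the metric and the coupling are free.

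We prove three results. The first resembles Noether's theorem: arbitrarily fine nontrivial bisimulations force a conserved quantity of a geodesic flow. The second gives a topological obstruction to finite abstractions and classifies the environments on a torus that have them. The third is an exact small-scale formula for additive noise, which includes mechanical systems with noisy forces.

Section 2 fixes the setting, and Sections 3, 4 and 5 present the three results in turn. Section 6 discusses their scope. Proofs are collected in the Appendix.

## 2 Background

Each action $a$ in a finite set determines a diffusion on a state space $\mathcal S$. We write $P_t^a(x)$ for its law at time $t$ when started at $x$, and $P_t^af(x)$ for the corresponding expectation of $f$. This is an MDP in which the agent chooses an action and a duration $t>0$. We consider two kinds of environment.

- **Closed environments.** $\mathcal S$ is a compact connected smooth manifold without boundary, of dimension $n\ge1$. Action $a$ has generator $L_a=\frac12\Delta_{g_a}+b_a$, for a smooth Riemannian metric $g_a$ and a smooth vector field $b_a$. Every smooth elliptic diffusion has this form, with $g_a$ the inverse of its noise covariance. We write $\operatorname{dist}_a$ for the distance of $g_a$. The symbols $\operatorname{dist}$, $\exp$ and $|\cdot|$ refer to a fixed reference metric.
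- **Additive environments.** $\mathcal S=\mathbb R^n$ and $dX=b_a(X)\,dt+\sigma_a\,dB$, where $b_a$ is $C^1$ with bounded derivative and $\sigma_a$ is constant. We assume that at least one action either has invertible $\sigma_a$ or is *mechanical*. The latter means that $x=(q,u)$, $dq=u\,dt$ and $du=F(q,u)\,dt+\sigma\,dB$ with $\sigma$ invertible. We put $\operatorname{dist}_a(x,x')=\inf\{|w|:\sigma_aw=x'-x\}\in[0,\infty]$.

For a relation $\mathcal U$, let $\mathcal U(x)=\{y:x\,\mathcal U\,y\}$. We write $\mu(\mathcal U)^\#\nu$ if some coupling of $\mu$ and $\nu$ is supported in $\mathcal U$. Fix a continuous base pseudometric $\delta$, such as $\max_a|r(x,a)-r(y,a)|$ for a continuous reward $r$. The next definition is that of Amortila et al. (2019), stated for closed relations.

**Definition 2.1** (TE metric)**.** A closed relation $\mathcal U$ is *stable* if $x\,\mathcal U\,y$ implies $P_t^a(x)(\mathcal U)^\#P_t^a(y)$ for all $a$ and $t$. It is a *$\delta_\varepsilon$-bisimulation* if, in addition, $\delta\le\varepsilon$ on $\mathcal U$. The TE metric is

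$$d_\tau(x,y)=\inf\{\varepsilon:\text{some }\delta_\varepsilon\text{-bisimulation relates }x\text{ and }y\}.$$

**Lemma 2.1.** The relation $\mathcal U_\varepsilon=\{d_\tau\le\varepsilon\}$ is a reflexive, symmetric $\delta_\varepsilon$-bisimulation.

We call $d_\tau$ *uniformly discrete* if $\inf_{x\ne y}d_\tau(x,y)>0$. Below that tolerance, no two states can be merged. We say that the environment has *finite abstractions* if, for every $\varepsilon>0$, finitely many sets of $d_\tau$-diameter at most $\varepsilon$ cover $\mathcal S$.

Lower bounds on $d_\tau$ carry over to finite models. Consider finite MDPs on sets $\mathcal S_k\subset\mathcal S$, with the same actions and base metric, and with time steps $h_k\to0$. Call them *consistent* if the law after $\lfloor t/h_k\rfloor$ steps of action $a$ from $x_k$ converges weakly to $P_t^a(x)$ along any subsequence on which $x_k\to x$.

**Proposition 2.2.** The TE metrics $d_\tau^k$ of consistent finite MDPs satisfy $\liminf_k d^k_\tau(x_k,y_k)\ge d_\tau(x,y)$ whenever $(x_k,y_k)\to(x,y)$.

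**An example: a whirlpool** In the plane, take one action, $\delta(x,y)=|x-y|$, and

$$b(x)=-x+\Omega(|x|)\,x^\perp ,$$

where $\Omega$ is smooth with compact support in $(0,\infty)$. In polar coordinates, the bi-Lipschitz map $(\rho,\theta)\mapsto(\rho,\theta+\int_0^\rho\Omega(s)\,ds/s)$ conjugates the noiseless flow to $\dot x=-x$. Without noise, the TE metric is therefore Lipschitz for every $\Omega$. We add noise in Section 5.

## 3 Bisimulations and Conserved Quantities

The starting point is that a stable relation has to accommodate very unlikely moves. If one state travels far in a short time, its partner must follow by a move that is no more costly.

**Lemma 3.1.** Let $\mathcal U$ be stable in either kind of environment. If $x\,\mathcal U\,y$ and $\operatorname{dist}_a(x,x')<\infty$, there is a state $y'$ with $x'\,\mathcal U\,y'$ and $\operatorname{dist}_a(y,y')\le\operatorname{dist}_a(x,x')$.

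The proof uses small-time large deviations. These also underlie the rigidity of Markovian maximal couplings (Banerjee and Kendall 2017).

For the rest of this section and in Section 4, the environment is closed, and **we assume that $d_\tau(x,y)>0$ whenever $x\neq y$**. This says that no two distinct states are exactly bisimilar. It is automatic when $\delta$ is a metric.

**Definition 3.1** (Gauge)**.** A *gauge* is a continuous function $H:T^*\mathcal S\to[0,\infty)$, not identically zero, that is a seminorm on each cotangent space and satisfies

$$H(dP_t^af)\le P_t^a\big(H(df)\big)\qquad\text{for all }a,\ t>0,\ f\in C^\infty(\mathcal S).\tag{1}$$

**Theorem 3.2.** The TE metric is uniformly discrete if and only if there is no gauge. If $\delta$ is bi-Lipschitz equivalent to $\operatorname{dist}$, then $d_\tau$ is Lipschitz if and only if some gauge is a norm on every cotangent space.

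This adapts the duality of Kuwada (2010) to a metric that need not be continuous or a length metric. The continuity of the gauge is part of the conclusion. Since gauges do not involve $\delta$, uniform discreteness is the same for all base metrics satisfying our standing assumption. The main point is that gauges are severely constrained.

**Theorem 3.3** (Conservation law)**.** Every gauge is locally Lipschitz and is constant along the geodesic flow of each $g_a$ on $T^*\mathcal S$.

The drift does not appear in this constraint, and each action imposes it separately on the same function $H$. When the energy is the only conserved quantity, there is just one candidate, up to scale.

**Corollary 3.3.1.** Suppose that all actions have the same noise metric $g$, and that its geodesic flow has a dense orbit in the unit cotangent bundle. If

$$\operatorname{Ric}_g(v,v)<2g(\nabla_vb_a,v)$$

for a single action $a$ and a single tangent vector $v$, then $d_\tau$ is uniformly discrete.

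Dense orbits exist for every metric of negative sectional curvature (Anosov 1967), and for some metrics on the two-sphere (Donnay 1988). In negative curvature, every drift satisfies the displayed inequality somewhere, as one sees by taking traces and integrating.

**An example: a rigid body** The hypothesis on the flow cannot be dropped. On $SO(3)$, Brownian motion for a left-invariant metric has the form $xG_t$. Using the same $G_t$ for two starting points preserves their bi-invariant distance, so $d_\tau$ is Lipschitz whenever $\delta$ is. Yet the left-invariant metric can have negative scalar curvature (Milnor 1976). Its geodesic flow is the motion of a free rigid body, and the magnitude of the angular momentum is a gauge.

## 4 Finite Abstractions

Having finite abstractions is a stronger requirement, and it restricts the topology of the state space. Write $\mathbb T^m=\mathbb R^m/\mathbb Z^m$.

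**Theorem 4.1.** Let $m$ be the first Betti number of $\mathcal S$.

1. If the environment has finite abstractions, there is a surjective submersion $\mathcal S\to\mathbb T^m$. In particular, $m\le n$.
2. If $m=n$, the environment has finite abstractions if and only if some diffeomorphism $\mathcal S\to\mathbb T^n$ carries all the $L_a$ to operators with constant coefficients.

Thus finite abstractions never exist on an orientable surface of genus at least two. For a system whose state is a list of angles, the theorem gives a complete classification, with arbitrary dependence of the noise and drift on the state and action.

Conclusions of this kind are classical under nonnegative Ricci curvature, ordinary or weighted (Bochner 1946; Lichnerowicz 1971). We borrow their use of harmonic one-forms. Here there is no curvature assumption and no bound on the number of abstract states.

## 5 Additive Noise

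### 5.1 Bounded Bisimulations

In an additive environment, the conservation law has a counterpart at every scale.

**Theorem 5.1.** Let $\mathcal U$ be a reflexive, symmetric, stable relation on which $|x-y|$ is bounded. Then the convex hull $K$ of $\mathcal U(x)-x$ does not depend on $x$. Consequently, $x\,\mathcal U\,(x+v)$ for every $x$ and every extreme point $v$ of $K$.

A deterministic system can use a narrow relation before an unstable region and a wider one after it. Theorem 5.1 shows that noise rules this out.

### 5.2 The Metric at Small Scales

Let $\delta$ be any metric with $c|x-y|\le\delta(x,y)\le C|x-y|$, where $c>0$. Define the norm $\|v\|_\delta=\sup_{x,\,s>0}\delta(x,x+sv)/s$, and set

$$N(v)=\sup\big\|e^{t_kJ_k}\cdots e^{t_1J_1}v\big\|_\delta\in[0,\infty].$$

The supremum is over $k\ge0$, times $t_i\ge0$, and Jacobians $J_i=Db_{a_i}(x_i)$ at arbitrary actions and states. This is the usual way to build an invariant norm for a matrix semigroup (Rota and Strang 1960). The points $x_i$ need not lie on a noiseless trajectory.

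**Theorem 5.2.** We have $d_\tau(x,y)\le N(y-x)$. For each $v$, uniformly in $x$,

$$\lim_{s\downarrow0}\frac{d_\tau(x,x+sv)}{s}=N(v).$$

Moreover:

1. $d_\tau$ is uniformly discrete if and only if $N(v)=\infty$ for all $v\ne0$.
2. $d_\tau$ is Lipschitz if and only if all the noiseless flows $\dot x=b_a(x)$ are nonexpansive in one common norm.

The upper bound comes from giving both trajectories the same noise. The limit says that, to first order, no bisimulation does better. It does not depend on the strength of the noise.

**The whirlpool again** Add noise $\sigma\,dB$ with any $\sigma>0$, and put $\kappa=\max_\rho\rho|\Omega'(\rho)|$. Rotational symmetry gives $N=\alpha|\cdot|$ for some $\alpha\in[1,\infty]$. If $\alpha$ is finite, each $e^{tDb(x)}$ is nonexpansive in the Euclidean norm, so $\alpha=1$. At radius $\rho$, the symmetric part of $Db$ has eigenvalues $-1\pm\rho\Omega'(\rho)/2$. Hence

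$$\kappa\le2\ \Longrightarrow\ d_\tau(x,y)=|x-y|,\qquad\qquad \kappa>2\ \Longrightarrow\ d_\tau\text{ is uniformly discrete}.$$

## 6 Discussion

Amortila et al. (2019) observed that the TE metric can jump when transition probabilities are perturbed. Our results show that, in a fixed smooth environment, it can also separate every state from every other by a uniform gap, and they identify when this happens. This supports those authors' proposal to study couplings that may fail with small probability.

The lower bounds use arbitrarily short durations. They apply to discrete-time models in the limit described by Proposition 2.2, and we make no claim about a fixed time step. Nor do they cover couplings that look into the future. On a general closed manifold, Theorems 3.2 and 3.3 reduce uniform discreteness to a question about first integrals of the geodesic flow, but they do not list the gauges. Doing so on the sphere would be a natural next step.

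# A Proofs

We omit the action from the notation when it is fixed. The maps $x\mapsto P_t(x)$ are weakly continuous.

### A.1 Stable Relations

**Lemma A.1.** Suppose that $\mu_k(\mathcal V_k)^\#\nu_k$, and that $\mu_k\to\mu$ and $\nu_k\to\nu$ weakly. Then $\mu(\mathcal V)^\#\nu$, where $\mathcal V=\limsup_k\mathcal V_k:=\bigcap_j\overline{\bigcup_{k\ge j}\mathcal V_k}$.

*Proof.* The couplings are tight. Any weak limit point has marginals $\mu,\nu$ and gives full mass to each closed set in the intersection. □

*Proof of Lemma 2.1.* Let $\mathcal W_\varepsilon$ be the closure of the union of all $\delta_\varepsilon$-bisimulations. It is reflexive and symmetric, and it is a $\delta_\varepsilon$-bisimulation by Lemma A.1. Apply Lemma A.1 again to $\mathcal U_\varepsilon=\bigcap_k\mathcal W_{\varepsilon+1/k}$. □

*Proof of Proposition 2.2.* Let $\varepsilon$ exceed the lower limit. Along a subsequence, $(x_k,y_k)$ lies in a $\delta_\varepsilon$-bisimulation $\mathcal V_k$ of the $k$th MDP. Iterating its one-step couplings gives couplings supported in $\mathcal V_k$ after any number of steps. By consistency and Lemma A.1, $\limsup_k\mathcal V_k$ is stable. It contains $(x,y)$, and $\delta\le\varepsilon$ on it. □

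*Proof of Lemma 3.1.* For open $G$ and closed $F$, we have

$$\liminf_{t\downarrow0}2t\log P_t(x)(G)\ge-\operatorname{dist}_a(x,G)^2,\qquad \limsup_{t\downarrow0}2t\log P_t(x)(F)\le-\operatorname{dist}_a(x,F)^2.$$

On a closed manifold these are Varadhan's estimates (Varadhan 1967; Molchanov 1975). In an additive environment, Gronwall's inequality gives $|X_t-x-\sigma_aB_t|\le C_xt(1+\sup_{s\le t}|B_s|)$ for $t\le1$. So $X_t$ is exponentially equivalent to the Gaussian vector $x+\sigma_aB_t$ and inherits these bounds from it (Dembo and Zeitouni 1998, Theorem 4.2.13).

Let $D$ be a closed ball of radius $\eta$ around $x'$. Its image $\mathcal U(D)$ is closed, and stability gives $P_t(x)(D)\le P_t(y)(\mathcal U(D))$. Hence $\operatorname{dist}_a(y,\mathcal U(D))\le\operatorname{dist}_a(x,x')$. The sublevel sets of $\operatorname{dist}_a(y,\cdot)$ are compact, so we may choose a nearest point of $\mathcal U(D)$ and take a subsequential limit $y'$ as $\eta\to0$. Since $\mathcal U$ is closed, $x'\,\mathcal U\,y'$. □

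### A.2 The Conservation Law

We first pass from relations to gauges.

**Lemma A.2.** In a closed environment, let $\mathcal V_k\subseteq\{\operatorname{dist}\le Cr_k\}$ be reflexive, symmetric, stable relations, where $0<r_k\to0$. Suppose that the compact sets

$$Z_k=\{(x,v)\in T\mathcal S:\ |v|\le C,\ x\,\mathcal V_k\exp_x(r_kv)\}$$

converge to $Z$ in the Hausdorff metric, as they always do along a subsequence. Then $H(x,p)=\max\{p(v):(x,v)\in Z\}$ is a seminorm on each fibre, is conserved by the geodesic flow of each $g_a$, is locally Lipschitz, and satisfies (1).

*Proof.* Reflexivity shows that $Z$ contains the zero section. Symmetry shows that $(x,v)\in Z$ implies $(x,-v)\in Z$. Thus $H$ is a seminorm on each fibre, and $H(x,p)\le C|p|$.

*Conservation.* Consider a unit-speed $g_a$-geodesic from $x$ to $x'$, of positive length less than the injectivity radius. Let $p,p'$ be its initial and final covectors. Then $\operatorname{dist}_a$ is smooth near $(x,x')$, with differential $(-p,p')$ at that point.

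Take $(x,v)\in Z$ and $(x_k,v_k)\in Z_k$ converging to it. Lemma 3.1 supplies $(x',v_k')\in Z_k$ with

$$\operatorname{dist}_a\big(\exp_{x_k}(r_kv_k),\,\exp_{x'}(r_kv_k')\big)-\operatorname{dist}_a(x_k,x')\le0.$$

Divide by $r_k$ and pass to a subsequence on which $v_k'\to v'$. We obtain $(x',v')\in Z$ and $p'(v')\le p(v)$, so $-H(x',p')\le p(v)$. Minimizing over $v$ gives $H(x',p')\ge H(x,p)$. The reversed geodesic gives the opposite inequality, since $H$ is even. Concatenation and homogeneity give conservation along all geodesics.

*Regularity.* Fix an action and let $(x,p)$ be a $g_a$-unit covector. Follow its geodesic for half the injectivity radius, reaching $z$. For $y$ near $x$, let $\alpha(y)$ and $\beta(y)$ be the initial and final unit covectors of the minimizing geodesic from $y$ to $z$. These maps are smooth, with derivatives bounded uniformly in $(x,p)$. All the $\beta(y)$ lie in one fibre, on which $H$ is Lipschitz. Therefore

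$$H(\alpha(y))=H(\beta(y))=H(\beta(x))+O(\operatorname{dist}(x,y))=H(x,p)+O(\operatorname{dist}(x,y)).$$

Together with the uniform Lipschitz bound on fibres and homogeneity, this proves that $H$ is locally Lipschitz.

*Gradient estimate.* Fix a smooth $f$. The function $(z,w)\mapsto df_z(w)-H(df_z)$ is now known to be continuous, and it is nonpositive on $Z$. By Taylor's formula, uniformly over $(z,z')\in\mathcal V_k$,

$$f(z')-f(z)\le r_k\big(H(df_z)+o(1)\big).$$

Integrate against a coupling of $P_t(x_k)$ and $P_t(\exp_{x_k}(r_kv_k))$ supported in $\mathcal V_k$. Dividing by $r_k$ and taking limits gives $d(P_tf)_x(v)\le P_t(H(df))(x)$. Maximizing over $v$ gives (1). □

For the other direction, let $H$ be a gauge and put

$$K_x=\{v\in T_x\mathcal S:p(v)\le H(x,p)\text{ for all }p\}.$$

This compact, convex, symmetric set has support function $H(x,\cdot)$ and varies continuously with $x$. Call a Lipschitz curve *admissible* if $\dot\gamma\in K_\gamma$ almost everywhere. Every $v\in K_x$ is the initial velocity of a $C^1$ admissible curve: extend $v$ to a continuous vector field, project it onto $K_y$ at each $y$, and apply Peano's existence theorem.

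**Lemma A.3.** Let $\mathcal V_s$ be the closure of the set of endpoint pairs of admissible curves defined on $[0,s]$. Then $\mathcal V_s$ is reflexive, symmetric and stable, and $\mathcal V_s\subseteq\{\operatorname{dist}\le Cs\}$ for a constant $C$ independent of $s$.

*Proof.* Only stability needs an argument. Fix $a$, $t$ and an admissible curve $\gamma$, and put $\mu_\theta=P_t(\gamma_\theta)$. For $f\in C^\infty([0,s]\times\mathcal S)$, define

$$\Lambda(f)=\int f_s\,d\mu_s-\int f_0\,d\mu_0-\int_0^s\!\!\int\partial_\theta f_\theta\,d\mu_\theta\,d\theta .$$

The chain rule and (1) give

$$\Lambda(f)=\int_0^sd(P_tf_\theta)(\dot\gamma_\theta)\,d\theta\le\int_0^s\!\!\int H(df_\theta)\,d\mu_\theta\,d\theta.$$

Thus $\Lambda$ is a linear functional of the spatial differential $df$, dominated by a continuous seminorm on the space of $L^1(d\mu_\theta\,d\theta)$ covector fields. Extend it by the Hahn–Banach theorem, keeping the domination. The extension is represented by a bounded Borel vector field $w_\theta(y)$. Testing against indicator functions times a countable dense family of continuous one-forms shows that $w_\theta(y)\in K_y$ almost everywhere. Set $w=0$ on the exceptional set.

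The identity $\Lambda(f)=\iint df(w)$ is the continuity equation for $(\mu_\theta,w_\theta)$. By the superposition principle, a weakly continuous probability solution with bounded Borel velocity is the family of time marginals of a probability measure on integral curves of that velocity (Ambrosio, Gigli, and Savaré 2008, Theorem 8.2.1). We apply this after embedding $\mathcal S$ in a Euclidean space. Almost all the resulting curves stay in $\mathcal S$ and are admissible, so their endpoints couple $\mu_0$ and $\mu_s$ within $\mathcal V_s$. Lemma A.1 handles the pairs added by taking the closure. □

*Proof of Theorem 3.2.* Suppose that $d_\tau$ is not uniformly discrete. The compact relations $\mathcal U_{1/k}$ decrease to the diagonal, and none equals it. So $r_k=\max_{\mathcal U_{1/k}}\operatorname{dist}$ is positive and tends to zero. Apply Lemma A.2 with $C=1$. The set $Z$ contains a unit vector, so $H\not\equiv0$ and $H$ is a gauge.

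Conversely, given a gauge, the relations $\mathcal V_s$ of Lemma A.3 contain pairs of distinct states. On these relations, $d_\tau\le\sup_{\operatorname{dist}\le Cs}\delta$, which tends to zero with $s$.

Now let $\delta$ be bi-Lipschitz equivalent to $\operatorname{dist}$. If $d_\tau$ is Lipschitz, there are $c,C>0$ with

$$\{\operatorname{dist}\le c\varepsilon\}\subseteq\mathcal U_\varepsilon\subseteq\{\operatorname{dist}\le C\varepsilon\}.$$

Lemma A.2 with $r_k=\varepsilon=1/k$ then gives $H\ge c|\cdot|$. Conversely, a gauge that is a norm on every fibre satisfies $H\ge c|\cdot|$ for some $c>0$, by compactness. Then $\{\operatorname{dist}\le cs\}\subseteq\mathcal V_s\subseteq\{\operatorname{dist}\le Cs\}$, so $d_\tau$ is Lipschitz. □

*Proof of Theorem 3.3.* Given a gauge $H$, apply Lemma A.2 to the relations $\mathcal V_{1/k}$ of Lemma A.3, with $r_k=1/k$. For smooth $f$, we have $f(y)-f(x)\le s(H(df_x)+o(1))$ uniformly on $\mathcal V_s$. Hence the fibre of $Z$ at $x$ lies in $K_x$. It equals $K_x$ because every element of $K_x$ is the initial velocity of an admissible curve. So the function produced by Lemma A.2 is $H$ itself. □

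*Proof of Corollary 3.3.1.* By Theorem 3.3 and the dense orbit, any gauge is a positive multiple of $|p|_g$. Then (1) reads $|\nabla P_t^af|_g\le P_t^a|\nabla f|_g$. For the generator $\frac12\Delta_g+b_a$, this holds for all $t$ and $f$ exactly when $\operatorname{Ric}_g(v,v)\ge2g(\nabla_vb_a,v)$ for all $v$ (Wang 2014, Section 2.3). So no gauge exists, and Theorem 3.2 applies. □

### A.3 Finite Abstractions

*Proof of Theorem 4.1.* Assume that finite abstractions exist and that $m\ge1$, since the case $m=0$ is trivial. Fix an action.

*Step 1: harmonic coordinates.* Choose a closed $\mathbb R^m$-valued one-form $\omega$ whose components represent a basis of $H^1(\mathcal S;\mathbb Z)$. Applying $L$ to local primitives of $\omega$ gives a globally defined smooth function. By the Fredholm alternative, the range of $L$ on $C^\infty(\mathcal S)$ consists of the functions with mean zero under the invariant measure. After adding an exact form to $\omega$, we may therefore assume that this global function is constant.

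Integrating $\omega$ gives a smooth map $\pi:\mathcal S\to\mathbb T^m$ that is surjective on fundamental groups. Let $A(x)$ be the Gram matrix $\big(g_a(\omega^i_x,\omega^j_x)\big)_{ij}$. It is invertible exactly where $\pi$ is a submersion.

*Step 2: a constant convex set.* Fix $r>0$ with $3r$ less than the injectivity radius. Take $\varepsilon$ small enough that $\mathcal U=\mathcal U_\varepsilon\subseteq\{\operatorname{dist}\le r\}$. For $\operatorname{dist}(x,y)\le r$, let $\Theta(x,y)$ be the integral of $\omega$ along the short geodesic from $x$ to $y$.

Let $x\,\mathcal U\,y$, and let $(X,Y)$ couple $P_t(x)$ and $P_t(y)$ within $\mathcal U$. Choose a smooth $f:\mathcal S\to\mathbb R^m$ with $df=\omega$ near the closed ball of radius $2r$ around $x$. We can bound its $C^4$ norm independently of $x$. We use the expansion

$$P_th=h+tLh+O(t^2\|h\|_{C^4}).$$

Applied to a cutoff function, it shows that $\operatorname{dist}(x,X)\le r$ outside an event of probability $O(t^2)$. Outside that event, $\Theta(X,Y)=f(Y)-f(X)$. Since $Lf(x)=Lf(y)$, the same expansion gives

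$$\mathbb E\,\Theta(X,Y)=\Theta(x,y)+O(t^2),\tag{2}$$

uniformly over $(x,y)\in\mathcal U$.

For $c\in\mathbb R^m$, the function $\psi_c(x)=\max_{y\in\mathcal U(x)}\langle c,\Theta(x,y)\rangle$ is bounded and upper semicontinuous. By (2), $\psi_c\le P_t\psi_c+O(t^2)$. Iterating $j$ times with step $t/j$ and letting $j\to\infty$ gives $\psi_c\le P_t\psi_c$. Apply this at a maximum point. The transition density is positive, so $\psi_c$ equals its maximum almost everywhere, and hence everywhere by upper semicontinuity. It follows that

$$K=\operatorname{conv}\{\Theta(x,y):y\in\mathcal U(x)\}$$

does not depend on $x$. It is symmetric, because $\mathcal U$ is symmetric and $\Theta$ is antisymmetric. For every extreme point $v$ of $K$ and every $x$, there is $y\in\mathcal U(x)$ with $\Theta(x,y)=v$. For this $y$, we have $\pi(y)=\pi(x)+v$.

*Step 3: farthest points preserve $A$.* Let $F_\varepsilon$ be the set of points of $K$ that are farthest from some $z\in\mathbb R^m$. It is a symmetric set of extreme points. If $v$ is farthest from $z$, then

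$$|w-v|^2\le2\langle v-w,\,v-z\rangle\qquad(w\in K).$$

Suppose that $x\,\mathcal U\,y$ and $\Theta(x,y)=v$. Substituting $w=\Theta(X,Y)$ and using (2), we get $\mathbb E|\Theta(X,Y)-v|^2=O(t^2)$. Thus $\xi=f(X)-f(x)$ and $\eta=f(Y)-f(y)$ satisfy $\mathbb E|\xi-\eta|^2=O(t^2)$. On the other hand,

$$\mathbb E\,\xi\xi^{\top}=tA(x)+O(t^2),\qquad\mathbb E\,\eta\eta^{\top}=tA(y)+O(t^2).$$

By Cauchy–Schwarz, $t(A(x)-A(y))=O(t^{3/2})$. Hence $A(x)=A(y)$.

*Step 4: there are enough farthest points.* Let $c\ne0$ and suppose that $c$ is orthogonal to $K$. Then $\langle c,\omega\rangle$ vanishes on the interior of each $\mathcal U(x)$. Finitely many of these closed sets cover $\mathcal S$, so the union of their interiors is dense. Thus $\langle c,\omega\rangle\equiv0$, contrary to the choice of $\omega$.

Therefore $\max_K\langle c,\cdot\rangle>0$. For large $\lambda$, a point of $K$ farthest from $-\lambda c$ has positive inner product with $c$. This shows that $F_\varepsilon$ spans $\mathbb R^m$. Its diameter tends to zero with $\varepsilon$, since $\mathcal U_\varepsilon$ decreases to the diagonal. So finite sums of elements of $\bigcup_\varepsilon F_\varepsilon$ are dense in $\mathbb R^m$.

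*Step 5: conclusion for one action.* Let $D$ be a nonempty level set of $A$. By Steps 2 and 3, $\pi(D)+v\subseteq\pi(D)$ for every $v\in F_\varepsilon$. As $\pi(D)$ is compact, Step 4 gives $\pi(D)=\mathbb T^m$. If $A$ were singular on $D$, every point of $\mathbb T^m$ would be a critical value, contrary to Sard's theorem. So $\pi$ is a surjective submersion, which proves part 1.

If $m=n$, then $\pi$ is a covering map that is surjective on fundamental groups, and hence a diffeomorphism. Now $\pi(D)=\mathbb T^n$ forces $D=\mathcal S$. In the coordinates $\pi$, the second-order coefficients $A/2$ of $L$ are therefore constant. Its first-order coefficients are constant by Step 1.

*Step 6: the coordinates agree across actions.* Still assuming $m=n$, identify $\mathcal S$ with $\mathbb T^n$ through $\pi$. A second action gives a form $\omega+d\phi$, coordinates $\pi+\phi$, and a convex set $K'$ for the same relation $\mathcal U$. For every extreme point $v$ of $K$ and every $x$,

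$$v+\phi(x+v)-\phi(x)\in K'.$$

Averaging over the torus gives $v\in K'$. So $K\subseteq K'$, and exchanging the actions gives $K=K'$. The displayed function thus takes values in $K$ and has the extreme point $v$ as its mean, so it is identically $v$. By Step 4, $\phi$ has a dense set of periods and is constant. Hence the same coordinates work for all actions.

Finally, suppose that all the $L_a$ have constant coefficients on $\mathbb T^n$. Giving two trajectories the same noise preserves their flat distance, so each sublevel set of that distance is stable. By uniform continuity of $\delta$, small flat balls have small $d_\tau$-diameter. Finitely many of them cover the torus. □

### A.4 Additive Noise

*Proof of Theorem 5.1.* We use a mechanical action. For an action with invertible $\sigma_a$, omit the variable $q$, and Step 1 is the whole proof.

*Step 1: independence of $u$.* Give the $u$-space the inner product with norm $|\sigma^{-1}\cdot|$. Fix $q,q'$ and let $T=\{(u,u'):(q,u)\,\mathcal U\,(q',u')\}$. By Lemma 3.1 and symmetry of $\mathcal U$, either coordinate of a pair in $T$ can be moved to any prescribed value, with the other coordinate moving no farther and the new pair lying in $T$.

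Suppose that $T$ is nonempty. Let $h_u(p)$ be the maximum of $\langle p,u'-u\rangle$ over $T$ with the first coordinate fixed at $u$. Let $h'_z(p)$ be the same maximum with the second coordinate fixed at $z$.

Take a unit vector $p$, a pair $(u,u+v)\in T$, and any $z$. Move the first coordinate to $u-\lambda p$, obtaining $(u-\lambda p,\,u-\lambda p+w)\in T$ with $|w-v-\lambda p|\le\lambda$. This implies

$$\langle p,w\rangle\ge\langle p,v\rangle.$$

Next move the second coordinate to $z$, a displacement of $e=z-u+\lambda p-w$. We obtain $(z-v',z)\in T$ with $|e+w-v'|\le|e|$, which implies

$$\langle e,v'\rangle\ge\langle e,w\rangle.$$

As $\lambda\to\infty$, the vectors $w,v'$ stay bounded and $e/|e|\to p$. Hence $h'_z(p)\ge\langle p,v\rangle$, and so $h'_z(p)\ge h_u(p)$. Exchanging the coordinates and replacing $p$ by $-p$ gives the reverse inequality. So $h_u$ does not depend on $u$.

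This holds for each $q'$. Therefore $K(q)=\operatorname{conv}\big(\mathcal U(q,u)-(q,u)\big)$ does not depend on $u$. Each extreme point of $K(q)$ belongs to the compact set $\mathcal U(q,u)-(q,u)$ for every $u$. Taking $u=0$ and using Carathéodory's theorem shows that $q\mapsto K(q)$ has a closed graph.

*Step 2: independence of $q$.* Let $v$ be an extreme point of $K(q)$, and fix another position $\tilde q$. Put $x_t=(q,(\tilde q-q)/t)$, so that $x_t\,\mathcal U\,(x_t+v)$. Write $\Phi$ for the noiseless flow.

Since $|b(x_t)|=O(1/t)$, we have $|\Phi_s(x_t)-x_t|=O(1)$ for $s\le t\le1$. So the position of $\Phi_t(x_t)$ is $\tilde q+O(t)$. Since $b$ is Lipschitz, we also have $\Phi_t(x_t+v)-\Phi_t(x_t)\to v$ as $t\to0$.

By Gronwall's inequality, the diffusion started at any $z$ lies within $t^{1/4}$ of $\Phi_t(z)$ at time $t$ with probability tending to one, uniformly in $z$. Stability therefore supplies a pair in $\mathcal U$ within $o(1)$ of $(\Phi_t(x_t),\Phi_t(x_t+v))$. Thus there are $q_t\to\tilde q$ and $v_t\in K(q_t)$ with $v_t\to v$. The closed graph gives $v\in K(\tilde q)$. So $K(q)\subseteq K(\tilde q)$ for all $q,\tilde q$. □

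*Proof of Theorem 5.2.* *Upper bound.* The set $Q=\{N\le\varepsilon\}$ is compact and convex. Let $\mathcal C$ be the set of matrices $J$ with $e^{tJ}Q\subseteq Q$ for all $t\ge0$. By the Lie product formula, $\mathcal C$ is a closed convex cone. It contains every $Db_a(x)$, by the definition of $N$.

If $X$ and $Y$ are driven by the same noise, their difference $W=Y-X$ solves

$$\dot W=J(t)W,\qquad J(t)=\int_0^1Db_a(X_t+\theta W_t)\,d\theta\in\mathcal C .$$

Approximating the continuous function $J(t)$ by step functions shows that $W$ stays in $Q$ if it starts there. So $\{(x,y):y-x\in Q\}$ is stable. As $\delta(x,y)\le\|y-x\|_\delta\le N(y-x)$, this proves $d_\tau(x,y)\le N(y-x)$.

*Limits of rescaled balls.* Let $K_\varepsilon$ be the convex set that Theorem 5.1 associates with $\mathcal U_\varepsilon$. The sets $K_\varepsilon/\varepsilon$ are uniformly bounded. We claim that

$$\varepsilon_k\to0\ \text{ and }\ K_{\varepsilon_k}/\varepsilon_k\to K\quad\Longrightarrow\quad K\subseteq\{N\le1\},\tag{3}$$

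where convergence is in the Hausdorff metric.

Along a subsequence, the closures of the sets of extreme points of $K_{\varepsilon_k}/\varepsilon_k$ converge to a compact set $E$, and $\operatorname{conv}E=K$. Each $v\in E$ is a limit of vectors $v_k$ such that

$$x\ \mathcal U_{\varepsilon_k}\ (x+\varepsilon_kv_k)\qquad\text{for every }x.$$

For $s>0$, put $j_k=\lfloor s/\varepsilon_k\rfloor$. The triangle inequality gives $\delta(x,x+j_k\varepsilon_kv_k)\le j_k\varepsilon_k$, and in the limit $\delta(x,x+sv)\le s$. Hence $\|\cdot\|_\delta\le1$ on $E$, and so on $K$.

Next fix an action, and let $m_t(x)$ be the mean of $P_t(x)$. By stability and convexity,

$$m_t(x+\varepsilon_kv_k)-m_t(x)\in K_{\varepsilon_k}.$$

The map $m_t$ is differentiable, with derivative $M_t=\mathbb E\Psi_t$ at $x$, where $\dot\Psi_t=Db_a(X_t)\Psi_t$ and $\Psi_0=I$. Dividing by $\varepsilon_k$ gives $M_tv\in K$, and hence $M_tK\subseteq K$. Since $Db_a$ is bounded and continuous, $M_t=I+tDb_a(x)+o(t)$. Therefore $e^{tDb_a(x)}=\lim_j(M_{t/j})^j$ also maps $K$ into itself. This holds for all $a$ and $x$ with the same $K$, which proves (3).

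*The limit formula.* Suppose that $d_\tau(x_k,x_k+s_kv)\le\alpha s_k$ for some $\alpha>0$, some points $x_k$, and $s_k\downarrow0$. With $\varepsilon_k=\alpha s_k$, we have $v/\alpha\in K_{\varepsilon_k}/\varepsilon_k$. Passing to a subsequence and applying (3) gives $N(v)\le\alpha$. Together with the upper bound, this proves the limit and its uniformity in $x$.

*Part 1.* If $N(v)<\infty$ for some $v\ne0$, the upper bound shows that $d_\tau$ is not uniformly discrete. Conversely, suppose that $\varepsilon_k=d_\tau(x_k,y_k)\to0$ with $x_k\ne y_k$. The supremum of $\delta$ on $\mathcal U_{\varepsilon_k}$ equals $\varepsilon_k$, since a smaller supremum would give a smaller value of $d_\tau(x_k,y_k)$. So $K_{\varepsilon_k}/\varepsilon_k$ contains a vector of length at least $1/C$. By (3), so does $\{N\le1\}$.

*Part 2.* By the upper bound and the limit formula, $d_\tau$ is Lipschitz exactly when $N$ is finite everywhere. In that case $N$ is a norm, and the argument for the upper bound, run without noise, shows that every flow is nonexpansive in $N$. Conversely, suppose that all flows are nonexpansive in one norm. Then so are their derivatives $D\Phi_t(x)=I+tDb_a(x)+o(t)$, and hence so are the matrices $e^{tDb_a(x)}=\lim_j(D\Phi_{t/j}(x))^j$. Their products are uniformly bounded, so $N$ is finite. □
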